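\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}

\begin{document}

\title{Optimal Information Freshness in Overbooked Uplink Multiuser MIMO Networks: The Price of Partial Observations with Many Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information (AoI) in an uplink where $N$ devices with Bernoulli update arrivals transmit to a base station (BS) that has $M$ antennas and does not observe the arrivals. Existing schedulers for this network invite at most $M$ devices per slot. We allow overbooking, and we optimize over all protocols in which each device decides whether to transmit from its own arrivals and the feedback of the BS. We assume perfect feedback, a fixed or slowly decaying signal-to-noise ratio, and perfect activity detection when at most $M$ devices transmit. A slot with more transmitters delivers nothing and reveals only a short report. Let $\eps=\sqrt{\ln M/M}$. We prove that, as $M\to\infty$, the worst-case ratio between the optimal weighted AoI without and with knowledge of the arrivals is $1+(1+o(1))\eps$. The worst case is over all network sizes, weights and arrival rates. For every network whose weighted mean AoI is at least of order $\sqrt M$ slots, we also determine the optimal AoI up to a relative error $o(\eps)$. Each device pays the smaller of two explicit tolls, one for contending and one for being polled, and a policy that assigns each device to one of these two modes attains the optimum to this accuracy. In symmetric networks with $N\ge M^{3/2}$, the optimal mode switches from contention to polling at total arrival rate $(2+o(1))M/\eps$. The converse rests on a new inequality between freshness and throughput, which holds although overloaded slots make the beliefs of different devices dependent.
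\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} age of information (AoI) is the time since the freshest update held by a receiver was generated \cite{survey}. When updates arrive at random, a scheduler that sees the arrivals can serve a device just after its update appears. Scheduling under this assumption has been studied through Max-Weight and index policies \cite{km,sun}. In an uplink, however, the arrivals take place at the devices, and the base station (BS) learns of them only through transmissions. This leads to scheduling with partial observations \cite{pomw,zk}.

A BS with $M$ antennas can decode up to $M$ devices in one slot. Chen \emph{et al.} \cite{mimo} studied the resulting scheduling problem when updates are generated at will. Liu, Wang and Chen \cite{lwc} introduced the version with unobserved Bernoulli arrivals, which is our starting point. In their model a scheduled device with an empty buffer stays silent, so the decoding probability depends on the number of devices that actually transmit. They showed that the beliefs of the devices remain independent, and they designed Lyapunov drift policies. The ratio between their upper and lower bounds is unbounded as the arrival rates decrease. For parallel channels, Zhao and Kadota \cite{zk} obtained a factor of four under Bernoulli arrivals. These bounds do not tell how much freshness is really lost by not seeing the arrivals.

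The model of \cite{lwc} suggests a way to reduce this loss. Silent devices cause no interference, so the BS might invite more than $M$ devices and rely on most of them to stay silent. We call this \emph{overbooking}. Its extreme form is grant-free random access. The AoI of random access has been compared with that of scheduling \cite{ky}, reduced by age thresholds \cite{chen,ta}, and studied with massive MIMO receivers \cite{tadele} and without feedback \cite{zhu}. Closest to our question, Chen \emph{et al.} \cite{chen} showed that stabilized ALOHA is asymptotically age-optimal on a lightly loaded collision channel, and they proposed age-based thinning for heavier loads. There is also a long line of work on the throughput of random access \cite{pip,molle}, including multipacket reception \cite{tml,ghez,stef}. A throughput bound alone cannot settle our question, because polling a finite population fills almost all the antennas, although with stale packets.

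This paper determines what can be achieved by any combination of polling, contention, conflict resolution and signaling through silence, when $M$ is large. The assumptions are those of the abstract and are made precise in Section~\ref{sec:model}. With $\eps=\sqrt{\ln M/M}$, our contributions are the following.
\begin{itemize}
\item We determine the worst-case price of partial observations. Over all networks, the largest ratio between the optimal AoI without and with knowledge of the arrivals is $1+(1+o(1))\eps$. Under the scheduling rules of \cite{lwc}, in contrast, this ratio can exceed $1.2$ however large $M$ is.

\item We determine the price for each network whose weighted mean AoI is at least of order $\sqrt M$ slots, with error $o(\eps)$. Device $i$ contributes $\min\{\eps\nu/\tau_i,\ \omega_i/\lambda_i\}$ to the weighted sum of ages. Here $\omega_i$ and $\lambda_i$ are its weight and arrival rate, and the price $\nu$ and the service interval $\tau_i$ solve a convex program. The first term is the cost of contending, and the second is the cost of being polled. An explicit hybrid policy attains this value.

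\item We prove an inequality between freshness and throughput for all protocols. Informally, every delivery that is fresher than a blind poll forces the BS to leave $\eps$ of an antenna unused. The proof replaces the true beliefs, which are no longer independent, by a product law. It then bounds the freshness gained in a slot by the standard deviation of the number of transmitters.
\end{itemize}

Several ingredients are borrowed. The convex program is Whittle's relaxation \cite{whittle}, and threshold rules for a single device are known \cite{sun}. Our contention rule is a form of age-based thinning \cite{chen}, and overloads are cleared by random splitting \cite{cap}. The change of measure in Lemma~\ref{lem:com} is a Kraft inequality in the spirit of Pippenger's entropy bound \cite{pip}, combined with a genie as in \cite{molle}. To our knowledge, the inequality between freshness and throughput and the resulting characterization of the optimal AoI are new.

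\textbf{\textit{Notations:}} We write $a^+=\max\{a,0\}$, and $\one\{\cdot\}$ is an indicator. Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbol $o(\cdot)$ refers to $M\to\infty$ and is uniform over networks and protocols. In the proofs, the accuracy parameter $\delta$ is fixed before $M$ grows, and $M_0(\delta)$ denotes a threshold that depends only on $\delta$.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
The traffic and fading models are those of \cite{lwc}. A BS with $M$ antennas serves $N$ devices. In each slot, device $i$ receives a new update with probability $\lambda_i\in(0,1]$, independently across slots and devices. It keeps only its latest update. Put $\gamma_i=1-\lambda_i$. The local age starts at $d_{0,i}=1$. It satisfies $d_{t+1,i}=1$ after an arrival in slot $t$, and $d_{t+1,i}=d_{t,i}+1$ otherwise. We write
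\[
x_{t,i}=\one\{d_{t,i}=1\},\qquad z_{t,i}=d_{t,i}-1 .
\]
The variables $x_{t,i}$, $t\ge1$, are independent Bernoulli$(\lambda_i)$ variables, and $z_{t,i}$ is the time for which the latest update has been available. We call $t-z_{t,i}$ the \emph{index} of that update.

Let $K_t$ be the number of devices that transmit in slot $t\ge1$. The slot is \emph{clear} if $K_t\le M$. The BS then identifies all transmitters, and its zero-forcing receiver decodes each of them with probability
\begin{equation}\label{eq:p}
p(K_t)=\sum_{j=0}^{M-K_t}e^{-\theta}\frac{\theta^j}{j!}.
\end{equation}
The parameter $\theta$ is the decoding threshold divided by the mean received signal-to-noise ratio (SNR). We assume
\begin{equation}\label{eq:snr}
\theta\le\sqrt M/2,
\end{equation}
which holds at any fixed SNR once $M$ is large. The fading is independent across slots and independent of the arrivals. Decoding events within a slot may be dependent.

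The slot is \emph{overloaded} if $K_t>M$. Nothing from that slot is ever decoded. The BS learns that the slot was overloaded, and it obtains a report that takes at most $Q$ values, where $\ln Q\le(\ln M)^2$. The report may depend arbitrarily on the transmitted signals, the fading and the past. Our policies do not use it.

\begin{definition}
In a \emph{protocol}, the BS may broadcast any of its information after each slot, without error. Device $i$ decides whether to transmit in slot $t$ from the earlier broadcasts, from $x_{1,i},\dots,x_{t,i}$, and from private and shared randomness. A transmission carries the latest update of the device, together with any other information that the device has.
\end{definition}

The policies of \cite{lwc} are the protocols in which the BS grants at most $M$ devices per slot, and a device transmits exactly when it is granted and holds an undelivered update.

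\begin{remark}
Suppose that the pilot phase is noiseless, in keeping with the perfect detection assumed in \cite{lwc}. Then $M+1$ pilot symbols suffice for overbooking, by a standard rank argument \cite{de}. Give the devices pilots in $\mathbb C^{M+1}$ such that any $M+1$ of them are linearly independent. If $K_t\le M$, the row space of the received $M\times(M+1)$ matrix is almost surely the span of the transmitted pilots, and it contains no other pilot. If $K_t>M$, it is a random hyperplane that almost surely contains no pilot. We do not study noisy pilots, or receivers that extract more from an overloaded slot than our model allows.
\end{remark}

\subsection{Information Freshness Metric and Problem Formulation}
The AoI of device $i$ starts at $D_{1,i}=2$. It satisfies $D_{t+1,i}=d_{t,i}+1$ if the device is decoded in slot $t$, and $D_{t+1,i}=D_{t,i}+1$ otherwise. Given weights $\omega_i>0$ with mean $\bar\omega$, the cost of a protocol $\pi$ is
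\[
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\E\sum_{t=1}^T\sum_{i=1}^N\omega_iD_{t,i}.
\]
Let $J^*$ be the infimum over all protocols. Let $J^F\le J^*$ be the infimum when the BS also sees every $x_{t,i}$ at the start of slot $t$ and can announce its decisions before the transmissions. We call $J^*/J^F$ the \emph{price of partial observations}.

The following elementary fact motivates the larger class of protocols.

\begin{proposition}\label{prop:nobook}
Let $\omega_i=1$ and $\lambda_i=\lambda=M/N$ for all $i$. For all sufficiently small $\lambda$, uniformly in $M$, every policy of the type considered in \cite{lwc} has $J\ge1.201/\lambda$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nobook}.
\end{proof}
In the same networks, Theorem~\ref{thm:main} below shows that $\lambda J^*$ and $\lambda J^F$ both tend to $1$ as $M\to\infty$ and $\lambda\to0$.

\section{Relaxed Problem and Main Result}

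\subsection{The Relaxed Problem}
Consider one device, and drop its index. For $\tau\ge1/\lambda$, write $\tau-1/\lambda=k+\alpha$ with an integer $k$ and $\alpha\in[0,1)$. A \emph{$\tau$-timer} works as follows. After each request it sleeps for $k$ slots, and for one more slot with probability $\alpha$. It then issues a request in the first slot with $x_t=1$. The time $Y$ between requests has mean $\tau$ and variance $\gamma/\lambda^2+\alpha(1-\alpha)$. If each request is served at once, the AoI runs through $2,\dots,Y+1$ in a cycle, so its average is
\begin{equation}\label{eq:f}
f(\tau)=\frac32+\frac\tau2+\frac{\gamma/\lambda^2+\alpha(1-\alpha)}{2\tau}.
\end{equation}
Imposing the antenna constraint only on average gives
\begin{equation}\label{eq:J0}
J_0=\min\Big\{\frac1N\sum_i\omega_if_i(\tau_i)\ :\ \tau_i\ge\frac1{\lambda_i},\ \ \sum_i\frac1{\tau_i}\le M\Big\}.
\end{equation}
To describe the solution, define
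\[
c_i(h)=\frac h{\lambda_i}+\sum_{j\ge1}(h-j)^+,\qquad \tilde f_i(\tau)=\frac\tau2+\frac1{2\lambda_i^2\tau}.
\]

\begin{lemma}\label{lem:fluid}
Problem \eqref{eq:J0} is convex in the rates $1/\tau_i$. There are an optimal solution $(\tau_i)$, a price $\nu\ge0$ and thresholds $h_i\ge0$ such that $\nu(M-\sum_i1/\tau_i)=0$ and
\begin{equation}\label{eq:kkt}
\nu=\omega_ic_i(h_i),\qquad h_i-1\le\tau_i-\frac1{\lambda_i}\le h_i,\qquad
NJ_0=\sum_i\omega_i\Big(1+h_i+\frac1{\lambda_i}\Big)-\nu M .
\end{equation}
Moreover, $1\le f_i-\tilde f_i\le2$, and for $0<\beta\le1/2$,
\begin{align}
\Big|\frac{\nu}{\omega_i\tau_i}-\Big(\frac{\tau_i}2-\frac1{2\lambda_i^2\tau_i}\Big)\Big|&\le1,\label{eq:price}\\
f_i\Big(\frac{\tau_i}{1-\beta}\Big)&\le\min\Big\{\frac{f_i(\tau_i)}{1-\beta},\ f_i(\tau_i)+\frac{\beta\nu}{\omega_i\tau_i}+\beta^2\tau_i+2\Big\}.\label{eq:stretch}
\end{align}
\end{lemma}
\begin{proof}
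See Appendix~\ref{app:fluid}.
\end{proof}
We fix these values of $\nu$, $h_i$ and $\tau_i$ from now on. The lemma implies
\begin{equation}\label{eq:basic}
\max\{\tau_i/2,\,1/\lambda_i\}\le f_i(\tau_i)\le\tau_i+2,\qquad \nu/\tau_i\le\omega_if_i(\tau_i),\qquad \nu M\le NJ_0 .
\end{equation}

\subsection{Main Result}
Define
\begin{equation}\label{eq:Pi}
\eps=\sqrt{\frac{\ln M}{M}},\qquad \Pi=\frac1N\sum_{i=1}^N\min\Big\{\frac{\eps\nu}{\tau_i},\ \frac{\omega_i}{\lambda_i}\Big\}.
\end{equation}
We call the $i$th minimum the \emph{toll} of device $i$. By \eqref{eq:basic}, $\Pi\le\eps J_0$.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there are constants $M_0$ and $C$, depending only on $\delta$, with the following property. For every $M\ge M_0$, every $N$, all weights and arrival rates, and every $\theta$ satisfying \eqref{eq:snr},
\begin{align}
|J^*-J_0-\Pi|&\le\delta\eps J_0+C\bar\omega,\label{eq:main1}\\
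0\le J^F-J_0&\le\delta\eps J_0+C\bar\omega,\label{eq:main2}\\
J^*&\le\big(1+(1+\delta)\eps\big)J_0 .\label{eq:main3}
\end{align}
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} below, and rescale $\delta$.
\end{proof}

\begin{corollary}\label{cor:price}
Assume \eqref{eq:snr} and let $M\to\infty$.
\begin{enumerate}
\item The supremum of $J^*/J^F$ over all $N$, weights and arrival rates is $1+(1+o(1))\eps$.
\item Along any sequence of networks with $\eps J_0/\bar\omega\to\infty$, we have $J^*/J^F=1+\Pi/J_0+o(\eps)$. This applies in particular when $J_0/\bar\omega$ is at least of order $\sqrt M$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\begin{remark}
The two terms of the toll have simple meanings. A contending device sends an update as soon as it appears. This makes the number of transmitters random, so a fraction $\eps$ of the antennas must be kept in reserve. The device uses the channel at rate $1/\tau_i$, and the reserve costs it $\eps\nu/\tau_i$. A polled device needs no reserve, but its update has waited about $1/\lambda_i$ slots. Theorem~\ref{thm:main} says that, within its error terms, no protocol improves on the better of these two options for each device.
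\end{remark}

\section{Belief Analysis and Lower Bound}\label{sec:lower}

\subsection{The Cost of Stale Deliveries}
Fix a protocol with finite cost. In this section, every transmission in a clear slot counts as a \emph{delivery}, whether or not it is decoded. This can only lower the AoI. For one device, let $A_0=0$ and $B_t=A_{t-1}+1$. Let $A_t=z_t$ if slot $t$ has a delivery from the device, and $A_t=B_t$ otherwise. Then $z_t\le A_t\le B_t$ and $D_t\ge B_t+1$.

A bar denotes the long-run average $\overline X=\lim_T\frac1T\sum_{t\le T}\E X_t$. All these limits are taken along one subsequence of horizons on which the finitely many averages that we use converge. Let $R_i$ be the delivery rate of device $i$, and put $R=\sum_iR_i\le M$.

For an integer $u_i\ge1$, define the \emph{defect} of a delivery from device $i$ in slot $t$ by
\[
\chi_{t,i}=\min\{z_{t,i},u_i\}+(u_i-B_{t,i})^+ ,
\]
and put $\chi_{t,i}=0$ if there is no delivery. The first term measures staleness. The second penalizes a delivery made while the BS still holds a recent update. Also put
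\[
m_i=\sum_{v=1}^{u_i}\gamma_i^v ,
\]
which is the stationary mean of $\min\{z_{t,i},u_i\}$. Thus polls made blindly at long intervals have mean defect $m_i$.

\begin{lemma}\label{lem:dual}
Let $\Delta_i(h)=\overline B_i+c_i(h)R_i-h-1/\lambda_i$. Then $\Delta_i(h)\ge0$ for all $h\ge0$, and $\Delta_i(h)\ge(h-u_i)\overline\chi_i$ if $h\ge u_i$. Furthermore,
\begin{equation}\label{eq:decomp}
NJ(\pi)\ge NJ_0+\nu(M-R)+\sum_i\omega_i\Delta_i(h_i).
\end{equation}
These statements also hold when the BS sees the arrivals.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

By \eqref{eq:decomp}, a protocol pays for unused antennas and for defects. We next show that it cannot avoid both.

\subsection{Reference Beliefs}
Condition on all randomness other than the arrivals, so that the protocol is deterministic. Define the \emph{output} $y_{t,i}$ of device $i$ to be $\emptyset$ if it is silent, and $(x_{1,i},\dots,x_{t,i})$ if it transmits. Let the history $\mathcal H_t$ consist of all outputs in the clear slots before $t$ and the reports in the overloaded slots before $t$. This history determines everything the BS knows. Given $\mathcal H_t$, the output $y_{t,i}$ is a function of the arrivals of device $i$ alone.

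An overload is a joint event, so the true posterior given $\mathcal H_t$ need not be a product law. We use instead the law that ignores the overloads.

\begin{definition}
Let $\mathcal E_{t,i}$ be the set of arrival sequences of device $i$ that, given the recorded history, produce its recorded output in every clear slot before $t$. The \emph{reference belief} $\hP_t$ is the product over $i$ of the prior laws conditioned on $\mathcal E_{t,i}$. Its expectation is $\hE_t$.
\end{definition}

The set $\mathcal E_{t,i}$ constrains only $x_{1,i},\dots,x_{t-1,i}$. Let $\phi_{t,i}$ be the probability under $\hP_t$ that device $i$ transmits in slot $t$. The mean and variance of $K_t$ under $\hP_t$ are
\[
\mu_t=\sum_i\phi_{t,i},\qquad V_t=\sum_i\phi_{t,i}(1-\phi_{t,i}).
\]
Let $q$ be the long-run fraction of overloaded slots. Write $\langle X\rangle$ for the long-run average of $X_t\one\{K_t\le M\}$ under the true law. The next lemma transfers estimates from the reference belief to the true law.

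\begin{lemma}\label{lem:com}
Let $W_t$ be a function of $y_t=(y_{t,i})_i$ that is determined by $\mathcal H_t$ and satisfies $\hE_t[e^{W_t}\one\{K_t\le M\}]\le1$. Then
\[
\langle W\rangle\le\eta,\qquad\text{where}\quad \eta=q\ln(MQ)+1/M .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:com}.
\end{proof}

Silence can inform the BS that a device holds a fresh update. Freshness therefore cannot be bounded slot by slot. The following lemma accounts for this information by means of a potential.

\begin{lemma}\label{lem:pot}
Let $\delta\le1/5$. Consider a device with $\lambda\le\delta$ and $1\le u\le1/(\delta\lambda)$. There are functions $\zeta_t$ of its output, determined by $\mathcal H_t$, such that on every sample path
\begin{equation}\label{eq:pot1}
\sum_{t\le T,\ t\ \mathrm{clear}}\zeta_t\ \ge\sum_{\mathrm{deliveries}\ t\le T}\Big(1-\frac{\chi_t}m\Big),
\end{equation}
and
\begin{equation}\label{eq:pot2}
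\hE_t\zeta_t\le\frac{\phi_t\sqrt{1-\phi_t}}{\sqrt\gamma},\qquad |\zeta_t|\le\frac2\delta,\qquad \hE_t\zeta_t^2\le\frac{8\phi_t}{\delta^2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pot}.
\end{proof}

\subsection{Lower Bound}
By the Cauchy--Schwarz inequality, $\sum_i\phi_{t,i}\sqrt{1-\phi_{t,i}}\le\sqrt{\mu_tV_t}$. The freshness gained in a slot is thus at most about $\sqrt{MV_t}$. Avoiding overload requires about $\sqrt{V_t\ln M}$ spare antennas. Both quantities are proportional to $\sqrt{V_t}$, and their ratio is $\eps$. This leads to our central inequality.

\begin{theorem}\label{thm:tradeoff}
Let $\delta\in(0,1/5]$ and $M\ge M_0(\delta)$. Let $\mathcal I$ be any set of devices with $\lambda_i\le\delta$ and $1\le u_i\le1/(\delta\lambda_i)$. Every protocol satisfies
\begin{equation}\label{eq:tradeoff}
\sum_{i\in\mathcal I}\Big(R_i-\frac{\overline\chi_i}{m_i}\Big)^+\le\frac{M-R}\eps+O(\delta)M .
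\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tradeoff}.
\end{proof}

A delivery with no defect contributes one to the left side, and a blind poll contributes zero on average. Combining \eqref{eq:tradeoff} with Lemma~\ref{lem:dual} gives the converse.

\begin{theorem}\label{thm:lower}
Every network has $J^F\ge J_0$. If $\delta\in(0,1/5]$ and $M\ge M_0(\delta)$, then every network has
\[
J^*\ge J_0+\Pi-O(\delta)\eps J_0-\delta^{-3}\bar\omega .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Hybrid Access Policy}

\subsection{Implementation}
Put $M'=M-\lceil\sqrt M\rceil$. Our policies run on \emph{basic} slots, between which \emph{recovery} slots may be inserted. Call a slot \emph{blocked} if some transmitter in it is not decoded. The BS can recognize and announce this event.

A blocked basic slot is followed by recovery rounds $j=1,2,\dots$. Round $j$ has $2^j$ slots. Each transmitter of the blocked basic slot that has not yet been decoded sends its latest update in one of these slots, chosen uniformly and independently. Recovery ends after the first round with no blocked slot.

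Timers and frames count only basic slots, and timers react only to the indicators $x_{t,i}$ of basic slots. The sleep counters start independently in their stationary distributions. Hence a $\tau$-timer requests in any given basic slot with probability $1/\tau$. Fix $\delta\in(0,1/5]$ and put $\beta=(1+\delta)\eps$.

\underline{\textit{Timed contention (TC):}} Device $i$ runs a $\tau_i/(1-\beta)$-timer and transmits whenever the timer requests.

\underline{\textit{Hybrid access (HA):}} Basic slots are grouped into frames of length $\Lambda=\lceil1/\delta\rceil$. For a set $\mathcal S$ of devices, put $r(\mathcal S)=\sum_{i\in\mathcal S}1/\tau_i$.
\begin{enumerate}
\item Let $\mathcal C_0=\{i:\eps\nu/\tau_i\le\omega_i/\lambda_i\}$ and $b=\max\{1,\lceil\Lambda r(\mathcal C_0)/M\rceil\}$. Add further devices to $\mathcal C_0$ one at a time, stopping when none remain or when the next would raise the total rate above $bM/\Lambda$. Call the resulting set $\mathcal C$ and its complement $\mathcal P$.
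\item The first $b$ slots of each frame are used for contention. Device $i\in\mathcal C$ runs a $\tau_i/(1-\beta)$-timer. If it requests during a frame, it transmits in one uniformly chosen contention slot of the next frame.
\item The other slots are used for polling. Draw independent phases $U_i$, uniform on $[0,1)$, and list the points $(n+U_i)\tau_i$, for $n\ge0$ and $i\in\mathcal P$, in increasing order. In each polling slot, the owners of the next $M'$ points transmit.
\end{enumerate}

Neither policy computes a belief. Both need only the solution of \eqref{eq:J0}.

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1/5]$ and $M\ge M_0(\delta)$. Every network satisfying \eqref{eq:snr} has
\begin{align}
J(\mathrm{TC})&\le J_0+\min\{\eps J_0,\ \eps\nu M/N+O(\bar\omega)\}+O(\delta)\eps J_0,\label{eq:TC}\\
J(\mathrm{HA})&\le J_0+\Pi+O(\delta)\eps J_0+O(\delta^{-2})\bar\omega,\label{eq:HA}\\
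J^F&\le J_0+O(\delta)\eps J_0+O(\delta^{-2})\bar\omega .\label{eq:FU}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Policies for Symmetric Networks}
When all devices have the same weight and arrival rate, the price has a closed form. By \emph{round robin} we mean polling $M'$ devices per basic slot in cyclic order, with the recovery rule above.

\begin{theorem}\label{thm:sym}
Assume \eqref{eq:snr}, $N\ge M^{3/2}$, and $\omega_i=\omega$, $\lambda_i=\lambda$ for all $i$. Put $\rho=\max\{1,N\lambda/M\}$. As $M\to\infty$, uniformly in $N$ and $\lambda$,
\begin{equation}\label{eq:sym}
\frac{J^*}{J^F}=1+\frac{\min\{\eps(\rho^2-1),\ 2\rho\}}{\rho^2+1}+o(\eps).
\end{equation}
If the first term attains the minimum, the TC policy achieves this ratio when $\delta$ tends to zero slowly enough. If the second term attains it, round robin does.
\end{theorem}
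\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

\begin{remark}
The price is $1+o(\eps)$ while the total arrival rate is at most $M$. It is $1+(1+o(1))\eps$ on the whole range $1\ll\rho\ll1/\eps$. At
\[
N\lambda=(2+o(1))\,\frac{M^{3/2}}{\sqrt{\ln M}},
\]
polling takes over, and the price falls back toward one. Contention therefore remains optimal, to this order, at loads far above the number of antennas. At no load does a mixture of the two modes, or a more elaborate protocol, gain more than $o(\eps)$.
\end{remark}

\section{Conclusions}
We determined the price of partial observations in an overbooked multiuser MIMO uplink with many antennas, under the reception model of Section~\ref{sec:model}. Its worst case is $1+(1+o(1))\sqrt{\ln M/M}$. When the weighted mean AoI is at least of order $\sqrt M$ slots, the optimum is attained to this order by letting each device either contend or be polled, whichever has the smaller toll.

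The results are asymptotic. The thresholds $M_0$ in our proofs are large, and we make no claim about accuracy for small arrays. When $J_0/\bar\omega=O(1/\eps)$, we obtain the bound \eqref{eq:main3} but not the exact coefficient of $\eps$. SNRs that violate \eqref{eq:snr}, and receivers that cancel interference across slots, are not covered.

\appendices

\section{Proof of Proposition~\ref{prop:nobook}}\label{app:nobook}
Define $A_{t,i}$ as in Section~\ref{sec:lower}, but count every grant as a delivery. Then $D_{t+1,i}\ge A_{t,i}\ge z_{t,i}$. Fix $u\ge1$. Since $A\ge z$, the long-run fraction of pairs $(t,i)$ with $A_{t,i}<u$ is at most $1-\gamma^u$.

A device affects the observations of the BS only when it is granted. Its arrivals after its previous grant are therefore independent of those observations. Hence, for each $k$, a grant finds an update that arrived after the previous grant and has $z=k$ with conditional probability at most $\lambda$. Such an update keeps $A<u$ for at most $(u-k)^+$ slots. There are at most $M=\lambda N$ grants per slot, so the same fraction is also at most $\lambda^2u(u+1)/2$. Summing over $u$ gives
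\[
\lambda J\ge\lambda\sum_{u\ge1}\max\Big\{\gamma^u,\ 1-\frac{\lambda^2u(u+1)}2\Big\}.
\]
As $\lambda\to0$, the limit inferior of the right side is at least
$\int_0^1(1-s^2/2)\,ds+\int_1^\infty e^{-s}ds=5/6+1/e>1.201$. \qed

\section{Proof of Lemma~\ref{lem:fluid}}\label{app:fluid}
Drop the device index, and put $s=\tau-1/\lambda=k+\alpha$. Substituting \eqref{eq:f} gives
\[
\tau\Big[f(\tau)+\frac{c(h)}\tau-1-h-\frac1\lambda\Big]
=\frac{s(s+1)+\alpha(1-\alpha)}2-hs+\sum_{j\ge1}(h-j)^+ .
\]
As a function of $s$, the right side is the linear interpolation of its values at the integers $k$. These values are
\[
\sum_{j=1}^k(j-h)^++\sum_{j>k}(h-j)^+\ge0 .
\]
It vanishes exactly on a set $Z(h)$, which is $[h-1,h]$ when $h$ is a positive integer and $\{\lfloor h\rfloor\}$ otherwise. Every $s\ge0$ lies in some $Z(h)$. Hence $f$ is a maximum of affine functions of $1/\tau$, which proves convexity.

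Each $c_i$ is an increasing bijection of $[0,\infty)$. For $\nu\ge0$, put $h_i=c_i^{-1}(\nu/\omega_i)$. The values of $\sum_i1/\tau_i$ allowed by $\tau_i-1/\lambda_i\in Z(h_i)$ form an interval. This interval has a closed graph in $\nu$, equals $\{\sum_i\lambda_i\}$ at $\nu=0$, and tends to zero as $\nu\to\infty$. If $\sum_i\lambda_i\le M$, take $\nu=0$. Otherwise take a $\nu$ for which the interval contains $M$, and choose $(\tau_i)$ accordingly. Each $\tau_i$ then minimizes $\omega_if_i(\tau)+\nu/\tau$, and
\begin{equation}\label{eq:tight}
f_i(\tau_i)+\frac{\nu}{\omega_i\tau_i}=1+h_i+\frac1{\lambda_i}\in[\tau_i+1,\tau_i+2].
\end{equation}
This proves optimality and \eqref{eq:kkt}.

Next,
\[
f(\tau)-\tilde f(\tau)=\frac32-\frac1{2\lambda\tau}+\frac{\alpha(1-\alpha)}{2\tau}\in[1,2].
\]
Together with \eqref{eq:tight}, this gives \eqref{eq:price}. The function $f(\tau)/\tau$ is continuous, and between breakpoints its derivative is at most $(-3+1-2\alpha)/(2\tau^2)<0$. This gives the first bound in \eqref{eq:stretch}. The second follows from \eqref{eq:price} and
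\[
\tilde f\Big(\frac\tau{1-\beta}\Big)=\tilde f(\tau)+\beta\Big(\frac\tau2-\frac1{2\lambda^2\tau}\Big)+\frac{\beta^2\tau}{2(1-\beta)} .
\]
\qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Drop the device index, and put $U(n)=n/\lambda+\sum_{j=1}^n(h-j)^+$. In every slot,
\begin{equation}\label{eq:U1}
U(B_t)-U(A_{t-1})=\frac1\lambda+(h-B_t)^+=\frac1\lambda+h-B_t+(B_t-h)^+ .
\end{equation}
At a delivery, put $Y_t=B_t-z_t$ and $S_t=\sum_{j\ge1}(h-j)^+\one\{j\le z_t\text{ or }j>B_t\}$. Then
\begin{equation}\label{eq:U2}
U(B_t)-U(A_t)=\frac{Y_t}\lambda+\sum_{j=z_t+1}^{B_t}(h-j)^+\le c(h)+\frac{(Y_t-h)^+}\lambda-S_t .
\end{equation}
In all other slots $A_t=B_t$, and we set $S_t=0$.

Suppose that a delivery has $Y_t>0$. Its update has index $s=t-z_t\ge1$ and is delivered for the first time. Thus $x_s=1$ and $B_s=Y_t$, and different such deliveries have different indices. The variable $B_s$ is determined by the first $s-1$ slots, so it is independent of $x_s$. Therefore
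\[
\E\sum_{\mathrm{deliveries}\ t\le T}(Y_t-h)^+\le\E\sum_{s\le T}x_s(B_s-h)^+=\lambda\,\E\sum_{s\le T}(B_s-h)^+ .
\]
Sum \eqref{eq:U1} and \eqref{eq:U2} over $t\le T$, and let $n_T$ be the number of deliveries. We obtain
\[
\E U(A_T)+\E\sum_{t\le T}B_t+c(h)\,\E n_T\ge T\Big(h+\frac1\lambda\Big)+\E\sum_{t\le T}S_t .
\]
Since $\sum_{t\le T}B_t\ge A_T^2/2$ and the cost is finite, $\E U(A_T)/T\to0$. Hence $\Delta(h)\ge\overline S\ge0$.

At a delivery, $\chi_t$ is the number of $j\in\{1,\dots,u\}$ with $j\le z_t$ or $j>B_t$. So $S_t\ge(h-u)\chi_t$ when $h\ge u$. Finally, $NJ(\pi)\ge\sum_i\omega_i(\overline B_i+1)$, and \eqref{eq:decomp} follows from \eqref{eq:kkt}. The argument uses only causality, so it also applies when the BS sees the arrivals. \qed

\section{Proof of Lemma~\ref{lem:com}}\label{app:com}
Condition on all randomness other than the arrivals. A history $\mathcal H_{T+1}$ can occur only if the arrivals of every device $i$ lie in $\mathcal E_{T+1,i}$. The prior is a product law, so the chain rule gives
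\[
\Pr(\mathcal H_{T+1})\le\prod_i\Pr(\mathcal E_{T+1,i})=\prod_{t\le T,\ t\ \mathrm{clear}}\hP_t(y_t).
\]
In the tree of histories, give a clear outcome $y_t$ the weight $\hP_t(y_t)e^{W_t(y_t)}$, and give each overload report the weight $1/(MQ)$. The weights leaving any node sum to at most $1+1/M$. Let $o_T$ be the number of overloaded slots. Summing over histories yields
\[
\E\exp\Big(\sum_{t\le T,\ t\ \mathrm{clear}}W_t-o_T\ln(MQ)\Big)\le(1+1/M)^T .
\]
Apply Jensen's inequality, average over the conditioned randomness, divide by $T$, and pass to the limit. \qed

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
\emph{The potential.} Put $F_*(v)=1-\gamma^v$, $F_t(v)=\hP_t(z_t<v)$ and $F_t'(v)=\hP_{t+1}(z_t<v)$. With $u_t=\min\{B_t,u\}$, define
\[
\Psi_t=\sum_{v=1}^{u_t}\big(F_t(v)-F_*(v)\big)^+,\qquad
\Psi_t'=\sum_{v=1}^{\min\{A_t,u\}}\big(F_t'(v)-F_*(v)\big)^+ .
\]
Under $\hP_{t+1}$, the indicator $x_{t+1}$ is Bernoulli$(\lambda)$ and independent of $z_t$. Hence, for $v\ge1$,
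\[
F_{t+1}(v)-F_*(v)=\gamma\big(F_t'(v-1)-F_*(v-1)\big),
\]
where the right side is zero for $v=1$. Since $B_{t+1}=A_t+1$, it follows that $\Psi_{t+1}\le\Psi_t'$. Also $\Psi_1=0$.

In an overloaded slot, $\Psi_t'=\Psi_t$. After a delivery, $z_t=A_t$ is known, so $F_t'(v)=0$ for $v\le A_t$ and $\Psi_t'=0$. Let $F^1$ and $F^0$ be the versions of $F_t$ conditioned on transmission and on silence. After silence in a clear slot, $\Psi_t'$ equals $\Psi^0=\sum_{v\le u_t}(F^0(v)-F_*(v))^+$. Define
\[
m\zeta_t=\begin{cases}
G_t-\Psi_t,&\text{if the device transmits},\\
\Psi^0-\Psi_t,&\text{if it is silent},
\end{cases}
\qquad G_t=\sum_{v=1}^{u_t}\big(\one\{z_t<v\}-F_*(v)\big).
\]
We have
\[
G_t=\sum_{v\le u_t}\gamma^v-\min\{z_t,u_t\}\ge m-(u-u_t)-\min\{z_t,u\}.
\]
At a delivery, the right side is $m-\chi_t$. Moreover, $\sum_{t\le T}(\Psi_t'-\Psi_t)\ge\Psi_{T+1}-\Psi_1\ge0$. These two facts prove \eqref{eq:pot1}.

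\emph{The mean.} Write $\phi=\phi_t$, so that $F_t=\phi F^1+(1-\phi)F^0$. The contribution of $v$ to $m\,\hE_t\zeta_t$ is
\[
\phi(F^1-F_*)+(1-\phi)(F^0-F_*)^+-(F_t-F_*)^+ ,
\]
with all functions evaluated at $v$. If $F^0\ge F_*$, this is at most zero. Otherwise it is at most $\phi(1-F_*)$, and also at most $\phi(F^1-F_*)-(F_t-F_*)\le(1-\phi)F_*$. Thus
\[
m\,\hE_t\zeta_t\le\sum_{v=1}^ug_v(\phi),\qquad g_v(\phi)=\min\{\phi\gamma^v,\ (1-\phi)(1-\gamma^v)\}.
\]
The ratio $g_v(\phi)/\gamma^v$ is nondecreasing in $v$. Its average over $v\le u$ with weights $\gamma^v$ is therefore at most its average over all $v\ge1$. This gives
\[
\hE_t\zeta_t\le\frac\lambda\gamma\,g(\phi),\qquad g=\sum_{v\ge1}g_v .
\]
The function $g$ is linear between consecutive points $\phi=1-\gamma^j$, $j\ge0$, and $g(1)=0$. At such a point,
\[
g(\phi)=\gamma^j\sum_{v\le j}(1-\gamma^v)+(1-\gamma^j)\sum_{v>j}\gamma^v=j\gamma^j .
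\]
The inequality of arithmetic and geometric means gives $\phi/\lambda=\sum_{l<j}\gamma^l\ge j\gamma^{(j-1)/2}$. Hence
\[
g(\phi)\le\frac{\sqrt\gamma}\lambda\,\phi\sqrt{1-\phi}
\]
at all these points. The right side is concave on $[0,1]$, so the inequality holds for every $\phi$. This is the first claim of \eqref{eq:pot2}.

\emph{The fluctuations.} If the device transmits, each $v$ contributes a number in $[-1,1]$ to $m\zeta_t$, so $|m\zeta_t|\le u$. If it is silent, then $|m\zeta_t|\le u\phi$, because $|F^0-F_t|\le\phi$. Furthermore, $m\ge\gamma(1-e^{-\lambda u})/\lambda$, which gives $u/m\le(1+\lambda u)/\gamma\le2/\delta$. Therefore $|\zeta_t|\le2/\delta$ and $\hE_t\zeta_t^2\le4\delta^{-2}(\phi+\phi^2)\le8\phi/\delta^2$. \qed

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
We may remove from $\mathcal I$ the devices whose terms are zero, and then omit the positive parts. The left side of \eqref{eq:tradeoff} is at most $M$, so we may also assume $M-R\le\eps M$. Since
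\begin{equation}\label{eq:deficit}
M-R=Mq+\langle M-K\rangle,
\end{equation}
we have $q\le\eps$. Hence $\eta\le M^{-1/2+o(1)}$. Put $s=M^{-1/2}$.

\emph{Step 1: The reference mean.} Let $\ell_t=-\ln\hP_t(K_t\le M)$, which is finite in every clear slot that occurs. Lemma~\ref{lem:com} with $W_t=\ell_t$ gives $\langle\ell\rangle\le\eta$. Also,
\[
e^{-\ell_t}\le2^M\,\hE_t2^{-K_t}\le2^Me^{-\mu_t/2}.
\]
Therefore $\mu_t\le2M+2\ell_t$ and $\langle\mu\rangle=O(M)$.

\emph{Step 2: Freshness is bounded by variance.} For large $M$ we have $|s\zeta_{t,i}|\le1$. Use $e^a\le1+a+a^2$ for $|a|\le1$, independence under $\hP_t$, and \eqref{eq:pot2}. They show that
\[
W_t=s\sum_{i\in\mathcal I}\zeta_{t,i}-\frac{s\sqrt{\mu_tV_t}}{\sqrt{1-\delta}}-\frac{8s^2\mu_t}{\delta^2}
\]
satisfies $\hE_te^{W_t}\le1$. By Lemma~\ref{lem:com} and \eqref{eq:pot1},
\begin{equation}\label{eq:step2}
\sum_{i\in\mathcal I}\Big(R_i-\frac{\overline\chi_i}{m_i}\Big)
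\le\frac{\langle\sqrt{\mu V}\rangle}{\sqrt{1-\delta}}+\frac{8s\langle\mu\rangle}{\delta^2}+\frac\eta s
=\frac{\langle\sqrt{\mu V}\rangle}{\sqrt{1-\delta}}+o(M).
\end{equation}

\emph{Step 3: Risky slots are rare.} Call slot $t$ \emph{risky} if $\hP_t(K_t>M)\ge M^{-1/2+\delta/2}$, and \emph{safe} otherwise. This label is determined by $\mathcal H_t$. A risky slot has $\ell_t\ge M^{-1/2+\delta/2}$, so $\langle\one\{\text{risky}\}\rangle\le\eta M^{1/2-\delta/2}=o(1)$. Since $\sqrt{\mu_tV_t}\le\mu_t\le2M+2\ell_t$,
\begin{equation}\label{eq:step3}
\langle\one\{\text{risky}\}\sqrt{\mu V}\rangle=o(M).
\end{equation}

\emph{Step 4: Safe slots keep a reserve.} Consider a safe slot, and drop $t$. For large $M$ we have $\hP(K\le M)\ge1/2$. If $\mu>M$, Cantelli's inequality then gives $(\mu-M)^2\le V\le\mu$. In every case, $\mu\le M+2\sqrt M$. We claim that
\begin{equation}\label{eq:step4}
(1-\delta)\eps\sqrt{\mu V}\le M-\mu+2\sqrt M+2\delta\eps M .
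\end{equation}
If $V<\delta^2M$, the claim holds because $\sqrt{\mu V}\le2\delta M$.

Suppose that $V\ge\delta^2M$. The Berry--Esseen theorem \cite{be} concerns a sum of independent centered variables with total variance $V$. It states that the distribution function of the standardized sum differs from the standard normal one, $\Phi$, by at most $V^{-3/2}$ times the sum of the third absolute moments. For centered Bernoulli variables that sum is at most $V$. Taking $a=(1-\delta)\sqrt{\ln M}$, we obtain for large $M$
\[
\hP(K>\mu+a\sqrt V)\ge1-\Phi(a)-\frac1{\delta\sqrt M}
=M^{-(1-\delta)^2/2-o(1)}\ge M^{-1/2+\delta/2}.
\]
The slot is safe, so $\mu+a\sqrt V<M$. Hence $M-\mu>(1-\delta)\eps\sqrt{MV}\ge(1-\delta)\eps\sqrt{\mu V}$, which proves \eqref{eq:step4}.

\emph{Step 5: The reserve is really unused.} We have $\hE_te^{s(K_t-\mu_t)}\le e^{s^2\mu_t}$. Apply Lemma~\ref{lem:com} to $W_t=\one\{\text{safe}\}(s(K_t-\mu_t)-s^2\mu_t)$. This gives
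\[
\langle\one\{\text{safe}\}(K-\mu)\rangle\le s\langle\mu\rangle+\eta/s=O(\sqrt M).
\]
By \eqref{eq:deficit}, it follows that $\langle\one\{\text{safe}\}(M-\mu)\rangle\le M-R+O(\sqrt M)$. Average \eqref{eq:step4} over the safe clear slots, and add \eqref{eq:step3}. Since $\sqrt M/\eps=o(M)$,
\[
\langle\sqrt{\mu V}\rangle\le\frac1{1-\delta}\Big(\frac{M-R}\eps+2\delta M\Big)+o(M).
\]
Insert this into \eqref{eq:step2} and use $(M-R)/\eps\le M$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The bound $J^F\ge J_0$ follows at once from \eqref{eq:decomp}. For the second claim, put $\kappa_i=\min\{\eps\nu,\ \omega_i\tau_i/\lambda_i\}$, so that the toll of device $i$ is $\kappa_i/\tau_i$. Take $M$ large enough that $\eps\le\delta^7/32$. We will use $c_i(h)\le h/\lambda_i+h^2/2$.

\emph{Step 1: Devices with negligible tolls.} Let $\mathcal I=\{i:\lambda_i\le\delta^3,\ \lambda_ih_i\ge\delta\}$. If $\lambda_i>\delta^3$, the toll is at most $\delta^{-3}\omega_i$. If $\lambda_ih_i<\delta$, it is at most
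\[
\eps\omega_ic_i(h_i)\lambda_i\le2\delta\eps\omega_i/\lambda_i\le2\delta\eps\omega_if_i(\tau_i).
\]
Hence
\begin{equation}\label{eq:neglig}
\sum_{i\in\mathcal I}\frac{\kappa_i}{\tau_i}\ge N\Pi-2\delta\eps NJ_0-\delta^{-3}N\bar\omega .
\end{equation}

\emph{Step 2: The cost of defects.} Fix $i\in\mathcal I$ and drop the index. Choose $u=\lfloor\min\{\delta h,1/(\delta\lambda)\}\rfloor$. Both entries of the minimum are at least $1/\delta$, so $u\ge1$. We claim that
\begin{equation}\label{eq:kappa}
\omega(h-u)m\ge(1-4\delta)\kappa .
\end{equation}
Suppose first that $\lambda h\ge\delta^{-2}$. Then $\gamma^u\le e^{1-1/\delta}\le\delta$, so $m\ge(1-\delta)^2/\lambda$. Also $\tau\le h+1/\lambda\le(1+\delta^2)h$, so $h-u\ge(1-\delta)^2\tau$. Thus $(h-u)m\ge(1-4\delta)\tau/\lambda$, as required.

Suppose next that $\lambda h<\delta^{-2}$. Then $u\ge\delta^2/(2\lambda)$, which gives $m\ge\delta^2/(8\lambda)$. Also $h-u\ge\delta/(2\lambda)$. Therefore
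\[
(h-u)m\ge\frac{\delta^3}{16\lambda^2}\ge\frac{2\eps}{\delta^4\lambda^2}\ge\eps c(h)=\frac{\eps\nu}\omega .
\]
This proves \eqref{eq:kappa}. By Lemma~\ref{lem:dual}, we conclude that $\omega\Delta(h)\ge(1-4\delta)\kappa\overline\chi/m$.

\emph{Step 3: Each device pays its toll.} Put $\Gamma_i=(R_i-\overline\chi_i/m_i)^+$. We show that
\begin{equation}\label{eq:each}
\omega_i\Delta_i(h_i)+\kappa_i\Gamma_i\ge(1-5\delta)\kappa_i/\tau_i,\qquad i\in\mathcal I .
\end{equation}
By Step~2, the left side is at least $(1-4\delta)\kappa_iR_i$. This suffices if $R_i\ge(1-\delta)/\tau_i$.

Otherwise, put $h'=h_i+\delta\tau_i/4$. Since $\tau_i\ge\delta^{-3}\ge4/\delta$, the slope of $c_i$ on $[h_i,h']$ is at most
\[
1/\lambda_i+h'\le\tau_i+1+\delta\tau_i/4\le(1+\delta/2)\tau_i .
\]
Using $\Delta_i(h')\ge0$, we get
\[
\Delta_i(h_i)\ge\frac{\delta\tau_i}4\big(1-(1+\delta/2)(1-\delta)\big)\ge\frac{\delta^2\tau_i}8 .
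\]
By \eqref{eq:basic}, the toll is at most $2\eps\omega_i\tau_i\le\omega_i\delta^2\tau_i/8$. So \eqref{eq:each} holds in this case too.

\emph{Step 4: Summation.} Multiply \eqref{eq:tradeoff} by $\eps\nu$, and use $\kappa_i\le\eps\nu$ and $\nu M\le NJ_0$. This gives
\[
\nu(M-R)\ge\sum_{i\in\mathcal I}\kappa_i\Gamma_i-O(\delta)\eps NJ_0 .
\]
Insert this into \eqref{eq:decomp}, and apply \eqref{eq:each}, \eqref{eq:neglig} and $\Pi\le\eps J_0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In this appendix, $t$ counts basic slots. Whether the next slot is basic is determined by the past. We may therefore draw the arrival indicators of the basic slots in advance, as independent Bernoulli variables. They are independent of the fading, the recovery choices and the arrivals in recovery slots.

The \emph{ideal system} consists of the basic slots and their arrivals only, and all its transmissions succeed. Let $\mathcal G_i$ be the $\sigma$-field generated by the polling phases and by the basic-slot arrivals, timer and contention-slot choices of device $i$. Let $\widehat D_{t,i}$ be a $\mathcal G_i$-measurable integer upper bound on the AoI of device $i$ in the ideal system. We first show that recovery is cheap.

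\begin{lemma}\label{lem:rec}
Let $M$ be large. Suppose that each basic slot either has $K_t\le M'$ surely, or satisfies $\E[e^{s(K_t-M')}\mid\mathcal G_i]\le M^{-1/2}$ for some $s\ge3/M$. Then the actual average AoI of device $i$ is at most
\[
\big(1+O(M^{-1/2})\big)\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E\widehat D_{t,i}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:p}, \eqref{eq:snr} and a Chernoff bound, a transmitter in a slot with at most $M'$ transmitters fails with probability at most $2^{-\sqrt M}e^\theta\le e^{-\sqrt M/6}$.

Let $L_t$ be the length of basic slot $t$ together with its recovery, and put $L_t=1$ for $t\le0$. Suppose that the slot is blocked and has $K$ transmitters. Let $j_0$ be the least $j\ge1$ with $2^j\ge6K/M'$. In each round $j\ge j_0$, a remaining device shares its slot with at least $M'$ others with probability at most $(eK/(2^jM'))^{M'}\le2^{-M'}$. It therefore fails in that round with conditional probability at most $1/M$. So more than $j_0+n$ rounds are needed with probability at most $KM^{-n-1}$. If $j$ rounds are used, then $L_t<2^{j+1}$. The conditional second moment of $L_t$ is thus at most
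\[
4^{j_0+1}\Big(1+\sum_{n\ge0}4^{n+1}KM^{-n-1}\Big)=O\big((1+K/M)^3\big).
\]
A slot with $K\le M'$ is blocked with probability at most $Me^{-\sqrt M/6}$. For $K>M'$, we have $(1+K/M)^3\le8e^{s(K-M')}$. Therefore $\E[L_t^2\mid\mathcal G_i]\le1+O(M^{-1/2})$ for every $t$.

Every transmitter is decoded before the next basic slot, with an update at least as fresh as in the ideal system. Hence, throughout the $L_t$ slots of block $t$, the actual AoI is at most $\sum_{t'=t-\widehat D_{t,i}+1}^tL_{t'}$. The first $T$ actual slots lie in the first $T$ blocks. Their expected total AoI is at most
\[
\sum_{t\le T}\E\sum_{t'=t-\widehat D_{t,i}+1}^t\E[L_tL_{t'}\mid\mathcal G_i]\le\big(1+O(M^{-1/2})\big)\sum_{t\le T}\E\widehat D_{t,i},
\]
by the Cauchy--Schwarz inequality.
\end{proof}

Note that $M^{-1/2}=o(\eps)$, so the factor in Lemma~\ref{lem:rec} is absorbed by the terms $O(\delta)\eps J_0$.

\subsection{The TC Policy}
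Given $\mathcal G_i$, the number $K_t$ is at most one plus a sum of independent Bernoulli variables with total mean at most $(1-\beta)M$. Taking $s=\eps$, we get
\begin{align}
\ln\E[e^{\eps(K_t-M')}\mid\mathcal G_i]
&\le\eps+(1-\beta)M(e^\eps-1)-\eps M'\notag\\
&\le\eps+\eps\lceil\sqrt M\rceil-\beta\eps M+M(e^\eps-1-\eps)
=-\big(\tfrac12+\delta-o(1)\big)\ln M .\label{eq:chern}
\end{align}
So Lemma~\ref{lem:rec} applies. The ideal average AoI of device $i$ is $f_i(\tau_i/(1-\beta))$. The two bounds in \eqref{eq:stretch}, together with \eqref{eq:basic} and $\sum_i\nu/\tau_i=\nu M$, give \eqref{eq:TC}.

\subsection{The HA Policy}
A polling slot has at most $M'$ transmitters. Device $j\in\mathcal C$ transmits in a given contention slot with probability at most $\Lambda(1-\beta)/(b\tau_j)$, independently across devices. These probabilities sum to at most $(1-\beta)M$. Hence \eqref{eq:chern} holds again, and Lemma~\ref{lem:rec} applies.

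A request is served within $2\Lambda$ basic slots. By \eqref{eq:stretch}, the ideal average AoI of $i\in\mathcal C$ is at most
\begin{equation}\label{eq:cont}
f_i(\tau_i)+\frac{\beta\nu}{\omega_i\tau_i}+\beta^2\tau_i+O(\Lambda).
\end{equation}

Now suppose that $\mathcal P$ is nonempty. Then $\nu>0$, so the rates $1/\tau_j$ sum to $M$, and $b<\Lambda$. Each rate is at most one, so $bM/\Lambda-1<r(\mathcal C)\le bM/\Lambda$. The polling list is consumed at the average speed $v=(\Lambda-b)M'/\Lambda$ points per slot, and
\[
1\le\frac{r(\mathcal P)}v\le\frac{M+\Lambda}{M'}=1+O(M^{-1/2}).
\]
Fix $i\in\mathcal P$, and put $\tau'=\tau_ir(\mathcal P)/v\ge1$. Let $w$ be the difference between the ranks of two consecutive points of device $i$ in the list. Given $U_i$, each other device $j$ contributes to $w$ independently. Its contribution is $\lfloor\tau_i/\tau_j\rfloor$ or $\lceil\tau_i/\tau_j\rceil$, with mean $\tau_i/\tau_j$ and variance at most that mean. Thus $\E w=v\tau'$ and $(\E w^2)^{1/2}\le v\tau'+1$.

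The point of rank $n$ is served within $\Lambda$ slots of time $n/v$. So the gap $X$ between the two polls satisfies $X\le w/v+2\Lambda$, and $(\E X^2)^{1/2}\le\tau'+3\Lambda$. The number of points of device $i$ served in the first $T$ slots is at most $T/\tau'$ plus a deterministic constant that does not depend on $T$. A gap $X$ adds $X(X+1)/2$ to the accumulated time since the last poll. The long-run average of that time is therefore at most
\[
\frac{(\tau'+3\Lambda+1)^2}{2\tau'}=\frac{\tau'}2+O(\Lambda^2).
\]
The polling times are independent of the arrivals, so the mean local age at a poll is at most $1/\lambda_i$. Using $\tau_i/2\le f_i(\tau_i)$, the ideal average AoI of $i\in\mathcal P$ is at most
\begin{equation}\label{eq:poll}
\big(1+O(M^{-1/2})\big)f_i(\tau_i)+\frac1{\lambda_i}+O(\Lambda^2).
\end{equation}

Multiply \eqref{eq:cont} and \eqref{eq:poll} by the weights and sum. The toll equals $\eps\nu/\tau_i$ on $\mathcal C_0$ and $\omega_i/\lambda_i$ on $\mathcal P$. The devices in $\mathcal C\setminus\mathcal C_0$ have total rate at most $M/\Lambda\le\delta M$. They add at most $\beta\nu\delta M=O(\delta)\eps NJ_0$. This proves \eqref{eq:HA}.

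\subsection{Full Observations}
Use frames of length $\Lambda=\lceil2/\delta^2\rceil$, and put $\beta=\delta\eps$. The BS runs a $\tau_i/(1-\beta)$-timer for each device. It spreads the devices that request during a frame as evenly as possible over the next frame, and it uses the same recovery rule.

Given $\mathcal G_i$, we have $K_t\le2+Z/\Lambda$, where $Z$ is a sum of independent Bernoulli variables with total mean at most $\Lambda(1-\beta)M$. Taking $s=\eps/\delta$ gives
\[
\ln\E[e^{s(K_t-M')}\mid\mathcal G_i]
\le2s+s\lceil\sqrt M\rceil-s\beta M+\Lambda M\big(e^{s/\Lambda}-1-s/\Lambda\big)
\le-\big(\tfrac34-o(1)\big)\ln M .
\]
Let $\widehat D_{t,i}$ be the AoI that results when every request is served with a delay of exactly $2\Lambda$ slots. It is $\mathcal G_i$-measurable, and its average is $f_i(\tau_i/(1-\beta))+2\Lambda$. Lemma~\ref{lem:rec} and the first bound in \eqref{eq:stretch} give \eqref{eq:FU}. \qed

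\section{Proofs of Theorem~\ref{thm:sym} and Corollary~\ref{cor:price}}\label{app:sym}
The second part of Corollary~\ref{cor:price} follows by dividing the estimates \eqref{eq:main1} and \eqref{eq:main2}, since $\Pi\le\eps J_0$ and $\delta$ is arbitrary.

In a symmetric network we can take $\tau_i=\tau=\rho/\lambda$ for all $i$ in Lemma~\ref{lem:fluid}. That lemma gives
\[
\frac{J_0}\omega=\frac\tau2(1+\rho^{-2})+O(1),\qquad \frac{\nu}{\omega\tau}=\frac\tau2(1-\rho^{-2})+O(1).
\]
Since $\tau\ge N/M\ge\sqrt M$, the second part of the corollary applies. Substituting these expressions and $1/\lambda=\tau/\rho$ into \eqref{eq:Pi} gives \eqref{eq:sym}.

We have $\nu M/N=\nu/\tau$, so the claim about the TC policy follows from \eqref{eq:TC}. Under round robin, the gaps between polls are at most $N/M'+1$. The ideal average AoI is then at most $N/(2M')+1/\lambda+O(1)$. By Lemma~\ref{lem:rec}, the cost is at most $J_0+\omega/\lambda+o(\eps)J_0$ whenever the second term attains the minimum in \eqref{eq:sym}. This proves Theorem~\ref{thm:sym}.

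It remains to prove the first part of the corollary. The upper bound follows from \eqref{eq:main3} and $J^F\ge J_0$. For the lower bound, take $N=M^2$ and $\lambda=M^{-3/4}$ in \eqref{eq:sym}. Then $\rho=M^{1/4}$ and $J^*/J^F=1+(1+o(1))\eps$. \qed

\end{document}
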